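\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cX}{\mathcal X}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\T}{\top}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}

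\title{Minimax Estimation of the Dominant Atom in Softmax Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A softmax mixture is $\eps$-pure when one atom carries weight at least $1-\eps$. We determine how well this dominant atom can be estimated from $N$ observations on $p$ categories. We assume that the atoms lie in the unit ball of $\RR^L$, that $\eps$ is bounded away from $1/2$, that the category features are i.i.d.\ from an unknown smooth sub-Gaussian law, and that $p$ is large with $L\le N\wedge p^{1/2-\eta}$ for a fixed $\eta>0$.

For a fixed number $K\ge2$ of components, with no separation, the minimax rate is
\[
\sqrt{L/N}+\sqrt\eps\,(L/N)^{1/4}+\eps\,(N\eps^2)^{-1/(4K-2)}.
\]
It does not depend on $p$. When the number of components is unrestricted, the last term is replaced by $\eps\log\log m/\log m$ with $m=e^e\vee(N\eps^2\wedge p)$. We prove a matching lower bound if $p\ge(N\eps^2)^\eta$ or if $L$ exceeds a power of $\log p$. The bias of order $\eps$ of the single-component maximum likelihood estimator can thus be removed, even at a constant level of impurity.

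Our estimator, which is not computationally efficient, adapts to $K$ or to $\eps$. No estimator can adapt to both without a polynomial loss. For standard Gaussian features and mixing measures of unrestricted order that may depend on the features, removing the bias has a sharp threshold at $\log p=\sqrt L$.
\end{abstract}

\section{Introduction}

Softmax mixtures, also known as mixed multinomial logit models, describe a heterogeneous population choosing among items with known attributes \citep{MT00}. Often one type forms a majority, and its preference vector is the object of interest. The choices are anonymous, and little is known about the number or the location of the minority types. We ask how accurately the majority type can be recovered.

Let $\cX=\{x_1,\ldots,x_p\}$ consist of i.i.d.\ draws from a law $\mu$ on $\RR^L$, and let $\cB$ be the Euclidean unit ball. For $\theta\in\cB$ and a finitely supported probability measure $G$ on $\cB$, put
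\begin{equation}\label{model}
A_\theta(x_j)=\frac{\exp(x_j^\T\theta)}{\sum_{i=1}^p\exp(x_i^\T\theta)},\qquad \pi_G=\int A_\theta\,dG(\theta).
\end{equation}
We observe $\cX$ and, given $\cX$, an i.i.d.\ sample $Y_1,\ldots,Y_N$ from $\pi_G$. Except in Theorem~\ref{thm:design}, the mixing measure $G$ does not depend on $\cX$.

\begin{definition}
For $K\in\{2,3,\ldots,\infty\}$ and $0<\eps<1/2$, let $\cG(K,\eps)$ be the set of finitely supported probability measures on $\cB$ with at most $K$ atoms, one of which has weight at least $1-\eps$. This atom is the \textbf{dominant atom} $\theta(G)$.
\end{definition}

The estimation of $\theta(G)$ was introduced by \citet{BBWW}. They fit one softmax component by maximum likelihood. Their Theorem~5 bounds its error by a multiple of $\sqrt{L/N}+\int\|\theta-\theta(G)\|_2\,dG(\theta)$, when $\eps\lesssim1/(L+\log p)$, $N\gtrsim L(L+\log p)$ and $p\gtrsim K\vee(L+\log p)^2$. The second term is of order $\eps$ in the worst case, and it reflects a real bias. For $\mu=N(0,I_L)$ with $L$ fixed, their estimator tends to the mean of $G$ as $N,p\to\infty$.

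An error of order $\eps$ is unavoidable under arbitrary contamination \citep{Huber64,CGR18}. Here the contamination is itself a softmax mixture, but it lives on only $p$ points, whose law is unknown. It is therefore unclear how much this structure is worth. We answer this question with matching upper and lower bounds.

\subsection{Main contributions and related work}

The results below hold for smooth sub-Gaussian $\mu$, for $\eps\le\eps_0<1/2$, and for large $p$ with $L\le N\wedge p^{1/2-\eta}$; see Assumptions~\ref{ass:mu} and~\ref{ass:size}.

\paragraph{The minimax rate.}
Let $\ell(t)=\log t/\log\log t$ for $t\ge e^e$, and $\ell(t)=e$ otherwise. With $n=N\eps^2$, define
\begin{equation}\label{rate}
\psi_K(\eps)=\sqrt{\frac LN}+\sqrt\eps\Bigl(\frac LN\Bigr)^{1/4}+\eps\,r_K,
\qquad
r_K=\begin{cases}n^{-1/(4K-2)},&K<\infty,\\[2pt] 1/\ell(n\wedge p),&K=\infty.\end{cases}
\end{equation}
Theorem~\ref{thm:upper} attains $\psi_K(\eps)$ over $\cG(K,\eps)$ without knowing $\mu$. Theorem~\ref{thm:lower} gives a matching lower bound for every admissible $\mu$, even if it is known. For $K=\infty$ the lower bound requires that $p\ge n^\eta$ or that $L$ exceed a power of $\log p$.

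The bound $\sqrt{L/N}+\eps$ is therefore optimal when $\eps\lesssim\sqrt{L/N}$, and it can be improved in order when $N\eps^2/L\to\infty$ and $p\to\infty$. For fixed $K$, having finitely many categories costs nothing. For unrestricted $K$, and $L$ above a power of $\log p$, it leaves an error of exact order $\eps\log\log p/\log p$ even as $N\to\infty$.

\paragraph{Adaptation.}
Given $\eps$, one estimator attains \eqref{rate} for every $K$. Given $K\le\infty$, one estimator attains it for every $\eps$. Theorem~\ref{thm:adapt} shows that the two cannot be combined: there are two classes, each with minimax rate $N^{-1/6}$, whose union forces an error of order at least $N^{-7/48}$.

\paragraph{Extensions.}
Theorem~\ref{thm:design} takes $\mu=N(0,I_L)$ and lets $G$ depend on the features. The upper bound persists when $\log p/\sqrt L$ stays above $1$. When this ratio stays below $1$ and $K$ is unrestricted, the dominant atom is not identified to better than order $\eps$. Corollary~\ref{cor:W1} drops purity and gives the minimax Wasserstein rate for the whole mixing measure when $K$ is fixed and known.

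\paragraph{Related work.}
For softmax mixtures, \citet{BBNW} represent the moments of $G$ through derivatives of a known feature density. Their parameter guarantees assume separated atoms. \citet{BBWW} replace the density by weights calibrated on $\cX$, and estimate the trace of the covariance of $G$ up to an approximation error of order $p^{-1/2}$, with a factor exponential in $\sqrt L$. We use both ideas. Our new steps are to calibrate only where the softmax is not too concentrated, to control derivatives of the calibration error, and to show that for finite $K$ this error multiplies the estimation error instead of adding to it.

The Gaussian location analogue of our problem is empirical null estimation, or mean-shift contamination \citep{Efron04,CJ10}. For unbounded shifts, \citet{KG24} find the univariate minimax rate, and \citet{DIKP25} give an efficient multivariate method based on spectral dimension reduction. \citet{DIKL26} treat other location families. These works use the convolution structure of the data, which \eqref{model} lacks, and do not restrict the number of shifts. The sinusoidal test function in Lemma~\ref{lem:line} is in their spirit.

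The exponents $1/(4K-2)$ and $1/4$ are familiar from estimating a whole Gaussian mixing measure \citep{HK18,WY20,DWYZ23}. Our two-stage design follows the last of these papers, and our use of interpolation follows the second. Choosing the simplest model in a confidence set goes back to \citet{Donoho88}, and Theorem~\ref{thm:adapt} is a between-class modulus argument in the sense of \citet{CL04}.

\medskip
\noindent\emph{Notation.} We write $\bar\theta_G$ and $\Sigma_G$ for the mean and covariance of $G$, and $\tau=\sqrt{L/N}$. For $X\sim\mu$, $\xi\in\CC^L$ and a unit vector $v$, set
\[
M(\xi)=\EE e^{\xi^\T X},\qquad Z(\xi)=\frac1p\sum_{j=1}^pe^{\xi^\T x_j},\qquad q_{v,k}(\xi)=(v^\T\xi)^k .
\]
Constants $c,C,p_0$ depend only on $\sigma,J,\eta,\eps_0,\delta$ below, and on $K$ when it is finite. Terms $o(1)$ vanish as $p\to\infty$, uniformly in all other quantities.

\section{Estimation of the dominant atom and rates of convergence}\label{sec:upper}

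\subsection{Preliminaries}

\begin{ass}\label{ass:mu}
{\rm(a)} For some $\sigma\ge1$, $M(u)\le\exp(\sigma^2\|u\|_2^2/2)$ for all $u\in\RR^L$. In particular, $\mu$ is centered.
{\rm(b)} The law $\mu$ has a positive $C^\infty$ density $f$. For some $J\ge2$, all unit vectors $v$ and all $k\ge1$, the function $h_{v,k}=(-1)^k\partial_v^kf/f$ satisfies
\[
\|h_{v,k}\|_{L^4(\mu)}\le b_k:=(Jk)^{Jk}.
\]
\end{ass}

\begin{ass}\label{ass:size}
For fixed $\eta,\eps_0\in(0,1/2)$, we have $L\le N\wedge p^{1/2-\eta}$ and $0<\eps\le\eps_0$.
\end{ass}

We also fix a failure probability $\delta\in(0,1/4)$.

\begin{remark}[On the smoothness condition]
Part (b) holds whenever $X=X_0+s\Xi$ with $\Xi\sim N(0,I_L)$ independent of $X_0$. Indeed, $h_{v,k}(X)=s^{-k}\EE[\mathrm{He}_k(v^\T\Xi)\mid X]$ for the Hermite polynomial $\mathrm{He}_k$, and hypercontractivity bounds its $L^4$ norm by $s^{-k}3^{k/2}\sqrt{k!}$. This covers nondegenerate Gaussians and their finite mixtures, with $J$ depending only on a lower bound for the covariance eigenvalues.

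Some condition beyond (a) and a nonsingular covariance is needed. Let $\mu$ be uniform on $\{\pm1\}^L$. With high probability, the measure $(1-\eps)\delta_0+\eps\delta_{e_1}$ then gives the same distribution as a single atom $te_1$ with $t\asymp\eps$.
\end{remark}

By H\"older's inequality, $e^{\xi^\T x}\partial_v^kf(x)$ is integrable for every $k$. Integration by parts, as in \citet{BBNW}, gives
\begin{equation}\label{stein}
\EE\bigl[h_{v,k}(X)e^{\xi^\T X}\bigr]=q_{v,k}(\xi)M(\xi),\qquad\xi\in\CC^L .
\end{equation}
This suggests looking for $g\in\RR^p$ with $g^\T A_\theta\approx q_{v,k}(\theta)$, so that $g^\T\pi_G$ approximates a moment of $G$.

\subsection{The estimator}\label{sec:est}

\paragraph{Calibration.} If $p$ is polynomial in $L$, then $A_\theta$ can be nearly a point mass when $\theta$ is aligned with a feature. We therefore calibrate only on the convex set
\[
\Theta=\Bigl\{\theta\in\cB:\max_j|x_j^\T\theta|\le T\Bigr\},\qquad T=\log\bigl(p^{1-\eta}/L^2\bigr).
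\]
Assumption~\ref{ass:size} gives $\eta\log p\le T\le\log p$. Let
$\Omega=\{\theta+zw:\theta,w\in\Theta,\ z\in\CC,\ |z|\le1/T\}$. On this set,
\begin{equation}\label{ReZ}
\operatorname{Re}Z(\theta+zw)\ge e^{-1}\cos(1)\,Z(\theta)>0,
\end{equation}
so $\xi\mapsto A_\xi$ is holomorphic near $\Omega$. For $\phi$ holomorphic near $\Omega$, define
\[
\|\phi\|_*=\sup\bigl\{|\partial_u^s\phi(\xi)|:\ \xi\in\Omega,\ u\in\cB,\ s\in\{0,1,2\}\bigr\}.
\]
For a unit vector $v$ and $1\le k\le\log p$, let $g_{v,k}$ solve the convex program
\begin{equation}\label{program}
\min_{g\in\RR^p}\bigl\|g^\T A_{\cdot}-q_{v,k}\bigr\|_*
\quad\text{subject to}\quad
\|g\|_\infty\le b_kp^{1/4},\quad
\sup_{\theta\in\Theta}\sum_jA_\theta(x_j)g_j^2\le20e^{4\sigma^2}b_k^2 .
\end{equation}
Write $E_{v,k}(\xi)=g_{v,k}^\T A_\xi-q_{v,k}(\xi)$ for the calibration error.

\begin{prop}\label{prop:cal}
Grant Assumptions~\ref{ass:mu} and~\ref{ass:size}. With probability $1-o(1)$, for all unit vectors $v$ and all $1\le k\le\log p$,
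\[
\|E_{v,k}\|_*\le b_k\zeta,\qquad\zeta:=L^{-1/2}p^{-\eta/3}.
\]
\end{prop}
\begin{proof}See Appendix~\ref{app:cal}.\end{proof}

\paragraph{Confidence sets.} Split the sample into two halves. For a subspace $U$ of dimension $d$, let $\cV_k(U)$ be a $1/(2k)$-net of its unit sphere with at most $(5k)^d$ points. For $v\in\cV_k(U)$, let $\wh a^{(i)}_{v,k}$ be the median-of-means estimate of $g_{v,k}^\T\pi_G$ from half $i$, given by Lemma~\ref{lem:mom} with $t=d\log(5k)+k+\log(4/\delta)$. For a sufficiently large $C_1=C_1(\sigma,\delta)$, define
\[
\cC_i(U)=\Bigl\{G':\ \bigl|\wh a^{(i)}_{v,k}-g_{v,k}^\T\pi_{G'}\bigr|\le C_1b_k\sqrt{kd/N}\ \text{ for all }1\le k\le\log p,\ v\in\cV_k(U)\Bigr\}.
\]
There are no constraints if $d=0$.

\paragraph{Fitting.} Let $\cG_\cX(K,\eps)$ consist of the $G'\in\cG(K,\eps)$ with $G'(\Theta)=1$ if $K<\infty$, and with $G'(\Theta)\ge1-\eps/p$ if $K=\infty$. These sets increase in both arguments. A \emph{chain} $\cF$ is a set of pairs $(K,\eps)$ that is well ordered by the coordinatewise order. Given a chain, proceed as follows.
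\begin{enumerate}[itemsep=0mm]
\item Take the first pair in $\cF$ for which $\cG_\cX(K,\eps)$ meets $\cC_1(\RR^L)$, and choose $\wh G_1$ in the intersection.
\item Let $\wh U$ be spanned by the eigenvectors of $\Sigma_{\wh G_1}$ with eigenvalue larger than $\tau$.
\item Repeat step 1 with $\cC_1(\RR^L)\cap\cC_2(\wh U)$ in place of $\cC_1(\RR^L)$, obtaining $\wh G_2$. Return $\wh\theta=\theta(\wh G_2)$.
\end{enumerate}
Any measurable choices may be used, and we return $0$ if a step has no solution. The procedure involves $\mu$ only through the bounds $\sigma$ and $J$.

\subsection{Rates of convergence}

\begin{thm}\label{thm:upper}
Grant Assumptions~\ref{ass:mu} and~\ref{ass:size}. For every chain $\cF$, every $(K,\eps)\in\cF$ and all $p\ge p_0$,
\[
\sup_{G\in\cG(K,\eps)}\PP_G\bigl\{\|\wh\theta-\theta(G)\|_2>C\psi_K(\eps)\bigr\}\le\delta .
\]
\end{thm}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

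\begin{remark}[Adaptation]\label{rem:adapt}
The chain $\{(K,\eps):2\le K\le\infty\}$ adapts to $K$ for a given $\eps$. The chain $\{(K,2^{-i}\eps_0):0\le i\le\log_2N\}$ adapts to $\eps$ for a given $K$. To see this, round $\eps$ up to a grid value $\eps'\le2\eps\vee N^{-1}$ and note that $\psi_K(\eps')\le3\psi_K(\eps)$. With $K=\infty$, the second chain needs neither $K$ nor $\eps$. It is uniformly consistent over $\cG(\infty,\eps_0)$ as $N/L\to\infty$ and $p\to\infty$.
\end{remark}

\begin{remark}[Why $p$ disappears for finite $K$]
The fit compares the data with the exact probabilities $\pi_{G'}$. The calibration error therefore enters only through $\int E_{v,k}\,d(G-G')$. Up to powers of $\log p$, Lemma~\ref{lem:compare} bounds this integral by $\zeta$ times a moment distance between $G$ and $G'$. The first stage makes that distance of order $\sqrt{L/N}$. Since $\zeta$ is polynomially smaller than $L^{-1/2}$, the product is $O(N^{-1/2})$. This is the reason for the condition $L\le p^{1/2-\eta}$.
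\end{remark}

\begin{remark}[Computation]
The estimator uses exponentially many directions in $L$ and a nonconvex fit. We do not know whether \eqref{rate} can be attained in polynomial time when $\mu$ is unknown.
\end{remark}

\section{Lower bounds and the limits of adaptation}\label{sec:lower}

In this section, infima are over all estimators, which may use $\mu$.

\begin{thm}\label{thm:lower}
Grant Assumptions~\ref{ass:mu} and~\ref{ass:size}, and let $p\ge p_0$. If $K=\infty$, assume also that $p\ge(N\eps^2)^\eta$ or $L\ge(\log p)^{9J}$. Then
\[
\inf_{\tilde\theta}\sup_{G\in\cG(K,\eps)}\PP_G\bigl\{\|\tilde\theta-\theta(G)\|_2\ge c\,\psi_K(\eps)\bigr\}\ge\frac14 .
\]
If $K=\infty$ and $L\ge(\log p)^{9J}$, the same bound with $\eps/\ell(p)$ in place of $\psi_K(\eps)$ holds for estimators that observe $(\cX,\pi_G)$ exactly.
\end{thm}
\begin{proof}See Appendices~\ref{app:finite} and~\ref{app:infinite}.\end{proof}

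The last statement concerns a noiseless experiment in which $G$ is chosen before the features are drawn, so matching moments is not enough. We add many light atoms with random weights. They perturb $\pi_G$ in all directions and hide the discrepancy left after moment matching. When $K=\infty$ and both side conditions fail, we do not claim that \eqref{rate} is sharp.

The next result shows that the restriction to chains in Theorem~\ref{thm:upper} cannot be dropped.

\begin{thm}\label{thm:adapt}
Grant Assumptions~\ref{ass:mu} and~\ref{ass:size}, with $L\le N^{1/3}$ and $N\ge C$. Then $\psi_2(\eps_0)\asymp\psi_3(N^{-1/12})\asymp N^{-1/6}$, whereas
\[
\inf_{\tilde\theta}\ \sup_{G\in\cG(2,\eps_0)\,\cup\,\cG(3,N^{-1/12})}\PP_G\bigl\{\|\tilde\theta-\theta(G)\|_2\ge cN^{-7/48}\bigr\}\ge\frac14 .
\]
\end{thm}
\begin{proof}See Appendix~\ref{app:adapt}.\end{proof}

\section{Extensions}\label{sec:ext}

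\subsection{Mixing measures that depend on the features}

One may want a guarantee that holds for all $G$ at once on the realized design. This changes the problem when $p$ is small relative to $e^{\sqrt L}$.

\begin{thm}\label{thm:design}
Let $\mu=N(0,I_L)$, grant Assumption~\ref{ass:size}, and let $p\ge p_0$. With probability at least $1-\delta$ over $\cX$, the following hold.
\begin{enumerate}[label={\rm(\alph*)},itemsep=0mm]
\item If $\log p\ge(1+3\eta)\sqrt L$ and $(K,\eps)\in\cF$, then
\[
\sup_{G\in\cG(K,\eps)}\PP_G\bigl\{\|\wh\theta-\theta(G)\|_2>C\psi_K(\eps)\mid\cX\bigr\}\le\delta .
\]
\item If $\log p\le(1-\eta)\sqrt L$, there are $G,G'\in\cG(\infty,\eps)$ with $\pi_G=\pi_{G'}$ and $\|\theta(G)-\theta(G')\|_2\ge c\eps$.
\end{enumerate}
\end{thm}
\begin{proof}See Appendix~\ref{app:ext}.\end{proof}

\subsection{Estimation of the whole mixing measure}

Let $\cG(K)$ be the set of probability measures on $\cB$ with at most $K$ atoms. Run the procedure of Section~\ref{sec:est} with the single candidate set $\{G'\in\cG(K):G'(\Theta)=1\}$, and keep $\wh G_2$. Let $W_1$ denote the 1-Wasserstein distance.

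\begin{cor}\label{cor:W1}
Grant Assumptions~\ref{ass:mu} and~\ref{ass:size}, fix $2\le K<\infty$, and let $p\ge p_0$. For every $G\in\cG(K)$, with probability at least $1-\delta$,
\[
W_1(\wh G_2,G)\le C\bigl\{(L/N)^{1/4}+N^{-1/(4K-2)}\bigr\},\qquad
\bigl|\tr\Sigma_{\wh G_2}-\tr\Sigma_G\bigr|\le C\sqrt{L/N}.
\]
The first rate is minimax optimal over $\cG(K)$.
\end{cor}
\begin{proof}See Appendix~\ref{app:ext}.\end{proof}

The first rate equals that of \citet{DWYZ23} for Gaussian location mixtures. The second bound concerns the screening functional of \citet{BBWW}. It has no approximation term in $p$, but unlike their bound it uses $K$.

\appendix

\section{Proofs of the results in Section~\ref{sec:upper}}

The standard results used in the proofs are stated in Appendix~\ref{app:aux}.

\subsection{Proof of Proposition~\ref{prop:cal}}\label{app:cal}

Set
\[
\Lambda=30L\log p,\qquad R=\Bigl(\frac p{\Lambda e^T}\Bigr)^{1/4}=\Bigl(\frac{Lp^\eta}{30\log p}\Bigr)^{1/4}.
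\]
For large $p$ we have $T\ge1$ and $1\le R\le p^{1/4}$, and $R^{-2}=o(\zeta)$. Allow $k=0$ by setting $h_{v,0}=b_0=1$. Put $h=h_{v,k}/b_k$ and $\bar h=h\,1\{|h|\le R\}$. Our feasible point for \eqref{program} will be $g_j=b_k\bar h(x_j)$.

\medskip\noindent\emph{Step 1: fixed parameters.}
Fix $v$, $k$, $s\le2$, $u\in\cB$ and $\xi\in\CC^L$ with $\|\xi\|_2\le2$. Let
\[
\Gamma=(u^\T X)^se^{\xi^\T X},\qquad I=1\{|\xi^\T X|\le T+2\},\qquad V=\bar h(X)\,\Gamma I .
\]
We have $\|h\|_{L^4}\le1$ and $\|\Gamma\|_{L^4}\le C$. Also $\PP(I=0)\le4e^{-T^2/(32\sigma^2)}$, which is smaller than any power of $1/p$. Hence
\begin{equation}\label{bias}
|\EE V-\EE[h\Gamma]|\le R^{-2}\EE[|h|^3|\Gamma|]+C\,\PP(I=0)^{1/2}\le CR^{-2}.
\end{equation}
By \eqref{stein}, $\EE[h\Gamma]=b_k^{-1}\partial_u^s(q_{v,k}M)(\xi)$. For integers $r\ge2$, H\"older's inequality and sub-Gaussianity give
\[
\EE|V|^r\le(Re^{T+2})^{r-2}\,\|h\|_{L^4}^2\,\|e^{2\xi^\T X}\|_{L^4}\,\|(u^\T X)^{sr}\|_{L^4}\le r!\,C^r(Re^T)^{r-2}.
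\]
Apply Bernstein's inequality to the real and imaginary parts. With probability at least $1-4e^{-\Lambda}$, the average of $V$ over $x_1,\ldots,x_p$ differs from $\EE V$ by at most
\begin{equation}\label{dev}
C\bigl(\sqrt{\Lambda/p}+Re^T\Lambda/p\bigr)\le CR^{-2}.
\end{equation}

Next, $V'=\bar h^2|e^{\xi^\T X}|I$ takes values in $[0,e^2p/\Lambda]$ and has mean at most $e^{4\sigma^2}$. Use Chernoff's bound with $e^x\le1+2x$ on $[0,1]$. With probability at least $1-e^{-\Lambda}$, the average of $V'$ is at most $2e^{4\sigma^2}+e^2\le3e^{4\sigma^2}$.

\medskip\noindent\emph{Step 2: uniformity.}
Take $p^{-5}$-nets for $v$, $u$ and $\xi$. There are at most $(5p^5)^{4L}\le p^{21L}$ triples. With probability $1-o(1)$, the conclusions of Step 1 hold for all of them, all $s\le 2$ and all $k\le\log p$. By Markov's inequality, we may also assume $\max_j\|x_j\|_2\le p$.

Let $\xi\in\Omega$. Then $\|\xi\|_2\le2$ and $|\xi^\T x_j|\le T+1$, so at the nearest net point the indicator $I$ equals one for every $x_j$. Moving $(u,\xi)$ to the net changes each term $\bar h\Gamma$ by at most $CRe^Tp^{-2}\le C/p$. It changes $\EE[h\Gamma]$ by at most $Cp^{-5}$. Put $\Phi(\xi)=p^{-1}\sum_jg_je^{\xi^\T x_j}$. For $v$ in the net, \eqref{bias} and \eqref{dev} now give
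\begin{equation}\label{unif}
\|\Phi-q_{v,k}M\|_*\le Cb_kR^{-2},\qquad\|Z-M\|_*\le CR^{-2},
\end{equation}
where the second bound is the case $k=0$. The bound on $V'$ gives
$p^{-1}\sum_jg_j^2e^{\theta^\T x_j}\le3e\cdot e^{4\sigma^2}b_k^2$ for $\theta\in\Theta$.

\medskip\noindent\emph{Step 3: normalization.}
Since $M\ge1$ on $\RR^L$, \eqref{unif} gives $Z\ge1/2$ on $\Theta$. Thus $g$ is feasible for \eqref{program}. Moreover $\|Z\|_*\le C$, so \eqref{ReZ} yields $\|1/Z\|_*\le C$. We have
\[
g^\T A_\cdot-q_{v,k}=\frac{(\Phi-q_{v,k}M)+q_{v,k}(M-Z)}{Z}.
\]
Because $\|\phi\phi'\|_*\le4\|\phi\|_*\|\phi'\|_*$ and $\|q_{v,k}\|_*\le k^22^k\le b_k$, the objective at $g$ is at most $Cb_kR^{-2}$.

For $v$ outside the net, use the vector $g$ of the nearest net point $v'$. The constraints do not involve $v$, and $\|q_{v,k}-q_{v',k}\|_*\le k^32^kp^{-5}\le b_kp^{-5}$. The claim follows from $R^{-2}=o(\zeta)$. \qed

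\subsection{Two deterministic lemmas}

For a subspace $U$ and measures $G,G'$ that are clear from context, write
\[
D_k(U)=\sup_{v\in U,\,\|v\|_2=1}\Bigl|\int q_{v,k}\,d(G-G')\Bigr|,\qquad D_k=D_k(\RR^L).
\]

\begin{lemma}\label{lem:compare}
Let $2\le K<\infty$ and $T\ge1$. Let $G,G'\in\cG(K)$ with $G'(\Theta)=1$, and suppose that the span $W$ of the atoms of $G$ satisfies $W\cap\cB\subset\Theta$. If $\phi$ is holomorphic near $\Omega$ and real on real points, then
\[
\Bigl|\int\phi\,d(G-G')\Bigr|\le C_KT^{2K}\|\phi\|_*\max_{1\le k\le2K-1}D_k .
\]
\end{lemma}
\begin{proof}
Let $P$ be the projection onto $W$. Let $u_1,\ldots,u_r$, with $r\le K$, be an orthonormal basis for the span of the vectors $\theta-P\theta$, where $\theta$ runs over the atoms of $G'$.

Every unit vector $w\in W$ lies in $\Theta$. Apply Cauchy's estimate on the disc $|z|\le1/T$ to $\phi(\theta+zw)$ and $\partial_{u_i}\phi(\theta+zw)$. Together with Lemma~\ref{lem:banach}, it shows that the $j$th derivatives along $W$ of $\phi$ and $\partial_{u_i}\phi$ have norm at most $j!\,T^j\|\phi\|_*$ on $W\cap\cB$.

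Lemma~\ref{lem:kergin} then gives a polynomial $\Pi_0$ on $W$, of degree at most $2K-1$, that agrees with $\phi$ at the projections of all atoms of $G$ and $G'$. It also gives polynomials $\Pi_i$ of degree at most $K-1$ that agree with $\partial_{u_i}\phi$ at the projections of the atoms of $G'$. In orthonormal coordinates on $W$, all coefficients are at most $C_KT^{2K}\|\phi\|_*$. Set
\[
\Pi(\theta)=\Pi_0(P\theta)+\sum_{i=1}^r(u_i^\T\theta)\,\Pi_i(P\theta).
\]
This is a polynomial of degree at most $2K-1$ in at most $2K$ orthonormal coordinates. By Lemma~\ref{lem:banach}, the integral of a monomial of degree $k\ge1$ against $G-G'$ is at most $D_k$ in modulus. So $\int\Pi\,d(G-G')$ obeys the claimed bound.

On the atoms of $G$ we have $\Pi=\phi$. For an atom $\theta$ of $G'$, the segment from $P\theta$ to $\theta$ lies in $\Theta$, and Taylor's theorem gives $|\phi(\theta)-\Pi(\theta)|\le\|\phi\|_*\|\theta-P\theta\|_2^2$. Finally,
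\[
\int\|\theta-P\theta\|_2^2\,dG'=\sum_{i=1}^r\int q_{u_i,2}\,d(G'-G)\le KD_2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:line}
Let $\gamma,\gamma'$ be probability measures on $[-1,1]$ that put mass at least $1-\eps$ at $a$ and $a'$ respectively, where $\eps\le\eps_0$. Let $\kappa_m=\max_{1\le k\le m}|\int t^k\,d(\gamma-\gamma')|$.
\begin{enumerate}[label={\rm(\alph*)},itemsep=0mm]
\item If both have at most $K$ atoms, then $|a-a'|\le C\{\kappa_{2K-1}+\eps(\kappa_{2K-1}/\eps)^{1/(2K-1)}\}$.
\item If $2^m>10/(1-2\eps_0)$ and $\kappa_m\le\eps e^{-m}$, then $|a-a'|\le35\eps/m$.
\end{enumerate}
\end{lemma}
\begin{proof}
Assume $\Delta=a-a'>0$. Put $\omega=2\arcsin(2\eps)/\Delta$, so that $\omega\Delta\le2\pi\eps$. The function $\phi(t)=\sin(\omega(t-(a+a')/2))$ equals $2\eps$ at $a$ and $-2\eps$ at $a'$. Therefore
\begin{equation}\label{sine}
\int\phi\,d(\gamma-\gamma')\ge4\eps(1-\eps)-2\eps\ge2\eps(1-2\eps_0).
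\end{equation}

(a) Replace $\phi$ by its Newton interpolant at the at most $2K$ atoms. The divided difference of order $i$ is at most $\omega^i/i!$. For $i\ge1$, the corresponding product of $i$ linear factors has integral at most $2^i\kappa_{2K-1}$ in modulus. The left side of \eqref{sine} is thus at most $e^2\kappa_{2K-1}\max(\omega,\omega^{2K-1})$. This bounds $\omega$ from below, and $\Delta\le2\pi\eps/\omega$ gives the claim.

(b) Suppose $\omega\le m/(2e)$. For every $k$, the $k$th moments differ by at most $k\Delta+2\eps$. Expanding $\phi$ at zero, the left side of \eqref{sine} is at most
\[
e^\omega\kappa_m+\sum_{k>m}\frac{\omega^k}{k!}(k\Delta+2\eps)
\le\eps2^{-m}+(2\pi+2)\eps\sum_{k\ge m}\Bigl(\frac{e\omega}k\Bigr)^k\le19\,\eps2^{-m}.
\]
This contradicts \eqref{sine}. Hence $\omega>m/(2e)$ and $\Delta\le4\pi e\,\eps/m$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

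\emph{Step 1: the good event.}
Fix $G\in\cG(K,\eps)$ and let $W$ be the span of its atoms. Consider the condition
\begin{equation}\label{deloc}
W\cap\cB\subset\Theta\quad\text{if }K<\infty,\qquad\qquad G(\Theta)\ge1-\eps/p\quad\text{if }K=\infty .
\end{equation}
For $K<\infty$, a $1/2$-net of the unit sphere of $W$ shows that it fails with probability at most $5^Kpe^{-T^2/(8\sigma^2)}=o(1)$. For $K=\infty$, each fixed $\theta\in\cB$ lies outside $\Theta$ with probability at most $2pe^{-T^2/(2\sigma^2)}\le p^{-3}$. Apply this to the dominant atom, and use Markov's inequality for the remaining mass. Again the failure probability is $o(1)$.

Condition on a design satisfying \eqref{deloc} and the conclusion of Proposition~\ref{prop:cal}. Then $G\in\cG_\cX(K,\eps)$, and the constraints in \eqref{program} give
\[
\sum_j\pi_G(x_j)(g_{v,k})_j^2\le(20e^{4\sigma^2}+1)b_k^2 .
\]
By Lemma~\ref{lem:mom} and a union bound, $G\in\cC_i(U)$ with probability at least $1-\delta/4$ for each fixed $U$. The subspace $\wh U$ is independent of the second half of the sample. So, with conditional probability at least $1-\delta/2$, we have $G\in\cC_1(\RR^L)\cap\cC_2(\wh U)$. We work on this event. Then $\wh G_1$ and $\wh G_2$ exist, and both lie in $\cG_\cX(K,\eps)$ because the candidate sets increase along $\cF$.

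If $G$ and $G'$ both lie in $\cC_i(U)$ and $\dim U=d$, Lemma~\ref{lem:banach} gives
\begin{equation}\label{basic}
D_k(U)\le4C_1b_k\sqrt{\frac{kd}N}+2\sup_{\|v\|_2=1}\Bigl|\int E_{v,k}\,d(G-G')\Bigr|,\qquad1\le k\le\log p .
\end{equation}
From now on $d=\dim\wh U$. We will apply Lemma~\ref{lem:line} to the projections of $G$ and $\wh G_2$ on unit vectors $v\in\wh U$.

\medskip\noindent\emph{Step 2: directions in $\wh U$ when $K<\infty$.}
Let $G'\in\{\wh G_1,\wh G_2\}$ and $\bar D=\max_{k\le2K-1}D_k$. Take $p_0$ so large that $2K-1\le\log p$. For $k\le2K-1$, Lemma~\ref{lem:compare} and Proposition~\ref{prop:cal} bound the last term of \eqref{basic} by
\[
C(\log p)^{2K}\zeta\bar D\le\frac{\bar D}{2\sqrt L}.
\]
Taking $U=\RR^L$ yields $\bar D\le C\tau$. That last term is therefore at most $CN^{-1/2}$. Now take $U=\wh U$ and $G'=\wh G_2$. Since $d\le K-1$,
\begin{equation}\label{finiteU}
\max_{k\le2K-1}D_k(\wh U)\le CN^{-1/2}.
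\end{equation}
By Lemma~\ref{lem:line}(a), $|v^\T(\wh\theta-\theta(G))|\le C(N^{-1/2}+\eps r_K)$ for all unit $v\in\wh U$.

\medskip\noindent\emph{Step 3: directions in $\wh U$ when $K=\infty$.}
Let $G'\in\{\wh G_1,\wh G_2\}$ and $\Delta=\|\theta(G)-\theta(G')\|_2$. Each of $G,G'$ is $1-\eps$ times a point mass in $\Theta$, plus $\eps$ times a probability measure that gives $\Theta^c$ mass at most $1/p$. On $\Theta$, the function $E_{v,k}$ is bounded by $b_k\zeta$ and is $b_k\zeta$-Lipschitz. On $\cB$ it is bounded by $2b_kp^{1/4}$. Since $\zeta\ge p^{-1/4}$,
\begin{equation}\label{infbias}
\Bigl|\int E_{v,k}\,d(G-G')\Bigr|\le b_k\zeta(\Delta+6\eps).
\end{equation}
Each dominant atom is within $2\eps$ of the corresponding mean, so $\Delta\le D_1+4\eps$. Combining this with \eqref{basic} and \eqref{infbias} for $k=1$ gives
\begin{equation}\label{crude}
\Delta\le C(\tau+\eps).
\end{equation}
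This proves the theorem if $\eps\le\tau$. Assume therefore that $\eps>\tau$, so that $n>1$. Then \eqref{infbias} is at most $Cb_k\zeta\eps$, and $D_1\vee D_2\le C(\tau+\zeta\eps)$.

Since $\tr\Sigma_{\wh G_1}\le4\eps$, we have $d\le4\eps/\tau$ and hence $\sqrt{d/N}\le2\eps n^{-1/4}$. For $G'=\wh G_2$, \eqref{basic} becomes
\[
D_k(\wh U)\le Cb_k\sqrt k\;\eps\,(n\wedge p)^{-\eta/3}.
\]
Let $m=\lfloor c\,\ell(n\wedge p)\rfloor$ for a small $c\le1$. If $2^m\le10/(1-2\eps_0)$, then $r_\infty$ is bounded below and \eqref{crude} proves the theorem. Otherwise $4\le m\le\log(n\wedge p)$, and
\[
\log(Cb_m\sqrt m\,e^m)\le C'm\log m\le\tfrac\eta3\log(n\wedge p)
\]
for $c$ small enough. Thus $D_k(\wh U)\le\eps e^{-m}$ for all $k\le m$. Lemma~\ref{lem:line}(b) gives $|v^\T(\wh\theta-\theta(G))|\le C\eps r_\infty$ for all unit $v\in\wh U$.

\medskip\noindent\emph{Step 4: directions orthogonal to $\wh U$.}
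Let $\tau'=\tau$ if $K<\infty$ and $\tau'=\tau+\zeta\eps$ if $K=\infty$. Steps 2 and 3 gave $D_1\vee D_2\le C\tau'$ for both fitted measures. Hence
\begin{equation}\label{cov}
\|\bar\theta_G-\bar\theta_{\wh G_i}\|_2+\|\Sigma_G-\Sigma_{\wh G_i}\|_\op\le C\tau',\qquad i=1,2.
\end{equation}
For a unit vector $v\perp\wh U$ we have $v^\T\Sigma_{\wh G_1}v\le\tau$. It follows that $v^\T\Sigma_Qv\le C\tau'$ for $Q\in\{G,\wh G_2\}$. Write $Q=(1-\eps)\delta_{\theta(Q)}+\eps Q_0$. By the Cauchy--Schwarz inequality,
\[
(1-\eps)\bigl|v^\T(\theta(Q)-\bar\theta_Q)\bigr|=\eps\Bigl|\int v^\T(\theta-\bar\theta_Q)\,dQ_0\Bigr|\le\sqrt{\eps\,v^\T\Sigma_Qv}.
\]
Therefore $|v^\T(\wh\theta-\theta(G))|\le C(\tau'+\sqrt{\eps\tau'})$. This is at most $C\psi_K(\eps)$, where for $K=\infty$ we use $\sqrt\zeta\le C/\ell(p)$. Adding the errors in $\wh U$ and $\wh U^\perp$ completes the proof. \qed

\section{Proofs of the results in Section~\ref{sec:lower}}

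\subsection{Mixing measures on a line}

Fix a unit vector $v$. Put $y_j=v^\T x_j$ and $\rho=p^{-1}\sum_je^{5|y_j|}$. By Jensen's inequality, every fixed moment of $\rho$ is bounded by a constant. For a measure $\gamma$ on $[-1,1]$, let $\gamma v$ be its image under $t\mapsto tv$.

\begin{lemma}\label{lem:chi}
If probability measures $\gamma,\gamma'$ on $[-1,1]$ have the same moments of all orders less than $m$, then
\[
\mathrm{KL}(\pi_{\gamma v},\pi_{\gamma'v})\le\chi^2(\pi_{\gamma v},\pi_{\gamma'v})\le(2\rho^2)^{2m+2}\Bigl(\int|t|^m\,d(\gamma+\gamma')\Bigr)^2 .
\]
\end{lemma}
\begin{proof}
Let $a_j(z)=e^{zy_j}/Z(zv)$. For $t\in[-1,1]$ we have $Z(tv)\le\rho$ and $Z(tv)Z(-tv)\ge1$, so $Z(tv)\ge1/\rho$. The derivative of $z\mapsto Z(zv)$ is at most $\rho$ in modulus on $|z|\le2$. On the disc $|z-t|\le1/(2\rho^2)$ we therefore have $|a_j(z)|\le2\rho e^{2|y_j|}$. Cauchy's estimate and Taylor's theorem at zero give
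\[
\Bigl|\int a_j\,d(\gamma-\gamma')\Bigr|\le2\rho e^{2|y_j|}(2\rho^2)^m\int|t|^m\,d(\gamma+\gamma').
\]
Square this, divide by $\int a_j\,d\gamma'\ge e^{-|y_j|}/\rho$, and average over $j$.
\end{proof}

We use the following consequence. With probability at least $0.9$ we have $\rho\le C$. Suppose that $\gamma,\gamma'$ are as in the lemma and
\begin{equation}\label{twopoint}
\int|t|^m\,d(\gamma+\gamma')\le c_mN^{-1/2}
\end{equation}
for a small $c_m=c_m(\sigma)$. By Pinsker's inequality, the two joint laws of $(\cX,Y_1,\ldots,Y_N)$ are then within total variation $1/2$, and Lemma~\ref{lem:test}(a) applies.

\begin{lemma}\label{lem:cheb}
Let $k\ge2$ and $\beta\in(0,1)$. There are $a\in[\beta/(2k),\beta]$ and a positive measure $\nu$ of mass $\beta$, on $k-1$ points of $[-1,1]$, such that $\delta_a+\nu$ and its reflection about zero have the same moments up to order $2k-2$.
\end{lemma}
\begin{proof}
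Let $r=2k-3$, $a=\sin(r^{-1}\arcsin\beta)$ and $t_i=\sin((2i-1)\pi/(2r))$ for $1\le i\le k-1$. Then $\beta/r\le a\le\beta$ and $a<t_1<\cdots<t_{k-1}$. Lagrange interpolation in the variable $t^2$ shows that every odd polynomial $q$ of degree at most $r$ satisfies
\[
q(a)=\sum_i\lambda_iq(t_i),\qquad\lambda_i=\frac a{t_i}\prod_{j\ne i}\frac{t_j^2-a^2}{t_j^2-t_i^2}.
\]
The sign of $\lambda_i$ is $(-1)^{i-1}$. The odd polynomial $q(t)=\sin(r\arcsin t)$ has $q(t_i)=(-1)^{i-1}$, so $\sum_i|\lambda_i|=q(a)=\beta$. Take $\nu=\sum_i|\lambda_i|\delta_{(-1)^it_i}$. The odd moments of $\delta_a+\nu$ then vanish up to order $r$, and reflection preserves the even moments.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}: the polynomial terms}\label{app:finite}

It suffices to bound the error below by a multiple of each term of $\psi_K(\eps)$. If $\eps\le\tau$, then $\psi_K(\eps)\le3\tau$. For the second and third terms we may thus assume $\eps>\tau$, and hence $n>1$.

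Let $\cV$ be a $1/2$-separated set of unit vectors with $|\cV|\ge2$ and $\log|\cV|\ge cL$. We apply Lemma~\ref{lem:test}(b) to the measures $\gamma v$, $v\in\cV$, with reference measure $\delta_0$.

\emph{First term.} Take $\gamma=\delta_s$ with $s=c_1\tau$. Lemma~\ref{lem:chi} with $m=1$ bounds the divergence between the joint laws by $CNs^2=Cc_1^2L$. The dominant atoms are $s/2$-separated. A small $c_1$ gives the lower bound $c\tau$.

\emph{Second term.} Take $\gamma=(1-\eps)\delta_{\eps s}+\eps\delta_{-(1-\eps)s}$ with $s^2=c_1\tau/\eps$. It has mean zero and variance at most $\eps s^2$. Lemma~\ref{lem:chi} with $m=2$ bounds the divergence by $CN\eps^2s^4=Cc_1^2L$. The dominant atoms are $\eps s/2$-separated, which gives the lower bound $c\sqrt{\eps\tau}$.

Both constructions lie in $\cG(2,\eps)$, so they apply to all $K\le\infty$.

\emph{Third term, $K<\infty$.} Apply Lemma~\ref{lem:cheb} with $k=K$ and $\beta=\eps$. Let $\gamma$ be $(\delta_a+\nu)/(1+\eps)$ dilated by the factor $s=c_1n^{-1/(4K-2)}$, and let $\gamma'$ be its reflection. Both $\gamma v$ and $\gamma'v$ lie in $\cG(K,\eps)$. With $m=2K-1$,
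\[
\int|t|^m\,d(\gamma+\gamma')\le4\eps s^m=4c_1^mN^{-1/2},
\]
so \eqref{twopoint} holds. The dominant atoms are at distance $2as\ge\eps s/K$, which gives the lower bound $c\eps r_K$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}: unrestricted order}\label{app:infinite}

The next lemma supplies the light atoms. Its use of Hadamard powers of a Gram matrix is familiar from the analysis of wide neural networks \citep{OS20}. We have not optimized the exponents.

\begin{lemma}\label{lem:frame}
Let $(\log p)^{9J}\le L\le\sqrt p$ and $H=p^{104}$. There are nonrandom $\vartheta_1,\ldots,\vartheta_H\in\cB$ such that the vectors $\phi_l=(e^{\vartheta_l^\T x_j})_{j\le p}$ satisfy $\sum_l\phi_l\phi_l^\T\succeq I_p$ with probability $1-o(1)$.
\end{lemma}
\begin{proof}
Let $r=\lceil24\log p/\log L\rceil$. For large $p$,
\[
p^{24}\le L^r\le p^{25},\qquad4r\le L,\qquad2(Jr)^J\le L^{1/8}.
\]
By \eqref{stein}, $|M(\mathrm iu)|\le b_r\|u\|_2^{-r}$ for $u\in\RR^L$. Let $\Xi\sim N(0,I_L)$. Splitting according to whether $\|\Xi\|_2\ge\sqrt L/2$,
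\begin{align*}
\PP(\|X\|_2\le L^{1/4})&\le2\,\EE e^{-\|X\|_2^2/(2\sqrt L)}=2\,\EE M(\mathrm iL^{-1/4}\Xi)\\
&\le2e^{-cL}+2b_r(2L^{-1/4})^r\le2e^{-cL}+2p^{-3}.
\end{align*}
Combine this with sub-Gaussian tail bounds. With probability $1-o(1)$, for all $i\ne j$,
\[
L^{1/4}\le\|x_j\|_2\le C\sqrt L,\qquad|x_i^\T x_j|\le3\sigma\sqrt{\log p}\,\|x_i\|_2\le L^{-1/8}\|x_i\|_2\|x_j\|_2 .
\]
On this event, the matrix of $r$th powers of the cosines has off-diagonal entries at most $p^{-3}$ in modulus. Since $\|x_j\|_2\ge1$, it follows that $[(x_i^\T x_j)^r]_{i,j}\succeq I_p/2$.

Now draw the $\vartheta_l$ independently from $N(0,I_L/(4L))$. Given $\cX$, the matrix $\EE[\phi_l\phi_l^\T]$ has entries
\[
e^{\|x_i\|_2^2/(8L)}\;e^{x_i^\T x_j/(4L)}\;e^{\|x_j\|_2^2/(8L)}.
\]
Expand the middle factor as a power series. Each Hadamard power of the Gram matrix is positive semidefinite, and the outer factors are at least one. The smallest eigenvalue is therefore at least $1/(2\,r!\,(4L)^r)\ge L^{-2r}/2\ge p^{-50}/2$.

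The entries of $\phi_l\phi_l^\T$ have second moments at most $C$. So $H^{-1}\sum_l\phi_l\phi_l^\T$ has expected squared Frobenius error at most $Cp^2/H=Cp^{-102}$. With probability $1-o(1)$, we obtain $\sum_l\phi_l\phi_l^\T\succeq(Hp^{-50}/4)I_p\succeq I_p$. All $\vartheta_l$ lie in $\cB$ with probability at least $1-He^{-cL}=1-o(1)$. Fubini's theorem gives a fixed realization with the stated property.
\end{proof}

\noindent\emph{Step 1: two priors.}
Let $\beta=\eps e^{-\sigma^2/2}/2$ and $k=\lceil C_2\ell(n\wedge p)\rceil$ for a large constant $C_2$. Put $m=2k-1$ and note that $k\le C\log p$. Take $a$ and $\nu$ from Lemma~\ref{lem:cheb}. List the support points of $\nu$ and their negatives as $s_1,\ldots,s_{2k-2}$, and set $\nu_i^\pm=\nu(\{\pm s_i\})$.

Let $w_0,\ldots,w_{2k-2}$ be independent and uniform on $[0,\beta/(2k)]$. Let $B$ be a random finitely supported measure on $\cB$ of mass at most one, to be chosen below. We take $w$, $B$ and $\cX$ independent. Define random probability measures
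\[
G^\pm\ \propto\ M(\pm av)\,\delta_{\pm av}+\sum_{i\ge1}(\nu_i^\pm+w_i)M(s_iv)\,\delta_{s_iv}+w_0B .
\]
Since $1\le M\le e^{\sigma^2/2}$ on $\cB$, the first term has mass at least one and the others have total mass at most $\eps$. So $G^\pm\in\cG(\infty,\eps)$ and $\theta(G^\pm)=\pm av$, with $a\ge c\eps r_\infty$. By Lemma~\ref{lem:test}(a), it remains to show that the two laws of the data are within total variation $1/2$.

\medskip\noindent\emph{Step 2: removing the normalizers.}
With $\pi_B=\int A_\theta\,dB$, the probability $\pi_{G^\pm}(x_j)$ is proportional to
\begin{equation}\label{F}
e^{\pm ay_j}+\sum_{i\ge1}\kappa_i^\pm(\nu_i^\pm+w_i)e^{s_iy_j}+\kappa_0^\pm w_0\,p\,\pi_B(x_j),
\end{equation}
where $\kappa_0^\pm=(Z/M)(\pm av)$ and $\kappa_i^\pm=\kappa_0^\pm\,(M/Z)(s_iv)$. By Chebyshev's inequality, all these factors are within $3p^{-1/3}$ of one with probability at least $1-Ckp^{-1/3}$.

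Condition on such a design. Each random coefficient in \eqref{F} is uniform on an interval. Setting its factor $\kappa$ to one moves the endpoints by at most $6\beta p^{-1/3}$, and gives an interval of length $\beta/(2k)$. Doing so for all coefficients changes their joint law by at most $Ck^2p^{-1/3}=o(1)$ in total variation.

Let $F^\pm\in\RR^p$ be \eqref{F} with every $\kappa$ equal to one. At a total cost of $o(1)$, we may replace $\pi_{G^\pm}$ by $F^\pm/\|F^\pm\|_1$. For common values of $w$ and $B$, the difference $\Delta=F^+-F^-$ depends only on $\cX$. Lemma~\ref{lem:cheb} and Taylor's theorem give
\begin{equation}\label{Delta}
|\Delta_j|\le4\beta\,|y_j|^me^{|y_j|}/m!\,.
\end{equation}

\medskip\noindent\emph{Step 3: the case $p\ge n^\eta$.}
Take $B=0$. We have $F_j^+\ge e^{-|y_j|}$ and $\|F^+\|_1\ge pZ(av)\ge p/\rho$. The squared Hellinger distance between the normalized vectors is thus at most
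\[
\frac{4\,\|\sqrt{F^+}-\sqrt{F^-}\|_2^2}{\|F^+\|_1}\le\frac{4\rho}p\sum_je^{|y_j|}\Delta_j^2 .
\]
By \eqref{Delta}, the Cauchy--Schwarz inequality and sub-Gaussianity, its expectation is at most $\eps^2C^mm^m/(m!)^2\le\eps^2(C/m)^m$. The total variation between the laws of the data is therefore at most $\{n(C/m)^m\}^{1/2}+o(1)$. Since $\ell(n\wedge p)\ge\eta\,\ell(n)$, this is below $1/2$ when $C_2$ and $p_0$ are large.

\medskip\noindent\emph{Step 4: the case $p<n^\eta$ and $L\ge(\log p)^{9J}$.}
Now $k=\lceil C_2\ell(p)\rceil$. Take $B=\sum_{l\le H}z_l\delta_{\vartheta_l}$, with the atoms of Lemma~\ref{lem:frame} and independent weights $z_l$ uniform on $[0,1/H]$. With probability $1-o(1)$, the conclusion of that lemma holds together with
\[
\max_j|y_j|\le2\sigma\sqrt{\log p},\qquad\sum_lZ(\vartheta_l)\le pH,\qquad w_0\ge\beta/p .
\]
For large $p$ we then have $|y_j|^m/m!\le(\log p)^{-m/3}\le p^{-C_2/3}$. So \eqref{Delta} gives $\|\Delta\|_2\le\beta p^{-300}$ when $C_2$ is large. By Lemma~\ref{lem:frame}, $\Delta=\sum_l\alpha_l\phi_l$ for some $\alpha$ depending only on $\cX$, with $\|\alpha\|_2\le\|\Delta\|_2$.

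Since $p\,\pi_B=\sum_lz_l\phi_l/Z(\vartheta_l)$, the vector $F^+$ with weights $(z_l)$ equals the vector $F^-$ with weights $(z_l+\alpha_lZ(\vartheta_l)/w_0)$. Given $\cX$ and $w$, the laws of $F^+$ and $F^-$ are therefore within total variation
\[
H\sum_l\frac{|\alpha_l|Z(\vartheta_l)}{w_0}\le H^2p^2p^{-300}=o(1).
\]
Thus the laws of $(\cX,\pi_{G^+})$ and $(\cX,\pi_{G^-})$ are within $o(1)$, and so are the laws of the data.

With $k=\lceil C_2\ell(p)\rceil$, Steps 1, 2 and 4 do not involve $N$. They therefore also prove the last statement of the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:adapt}}\label{app:adapt}

The orders of the two rates follow from \eqref{rate}. Put
\[
s=c_1N^{-7/48},\qquad t_1=N^{-5/48},\qquad t_2=t_1+(1-2\eps_0)s,\qquad V=\eps_0(1-\eps_0)s^2,
\]
and define
\begin{align*}
\gamma&=(1-\eps_0)\delta_{\eps_0s}+\eps_0\delta_{-(1-\eps_0)s},\\
\gamma'&=\Bigl(1-\frac V{t_1t_2}\Bigr)\delta_0+\frac V{t_1(t_1+t_2)}\delta_{t_1}+\frac V{t_2(t_1+t_2)}\delta_{-t_2}.
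\end{align*}
Both have mean $0$, second moment $V$ and third moment $-V(1-2\eps_0)s$. Their fourth moments sum to at most $5s^2t_1^2=5c_1^2N^{-1/2}$, so \eqref{twopoint} holds with $m=4$.

For large $N$ we have $\gamma v\in\cG(2,\eps_0)$. Also $\gamma'v\in\cG(3,N^{-1/12})$, because $V/(t_1t_2)\le s^2/t_1^2\le N^{-1/12}$. The dominant atoms are $\eps_0s$ apart, and Lemma~\ref{lem:test}(a) finishes the proof. \qed

\section{Proofs of the results in Section~\ref{sec:ext}}\label{app:ext}

\begin{proof}[Proof of Theorem~\ref{thm:design}]
By Gaussian concentration, with probability $1-o(1)$ and for all $i\ne j$,
\[
\bigl|\|x_j\|_2-\sqrt L\bigr|\le2\sqrt{\log p},\qquad|x_i^\T x_j|\le3\sqrt{\log p}\,\|x_j\|_2 .
\]

(a) Here $L\le\log^2p$, and $1-\eta>1/(1+3\eta)$. For large $p$,
\[
T\ge(1-\eta)\log p-4\log\log p\ge\sqrt L+2\sqrt{\log p}.
\]
Hence $\Theta=\cB$, and \eqref{deloc} holds for every $G$. The event of Proposition~\ref{prop:cal} does not involve $G$. The rest of Appendix~\ref{app:upper} is conditional on $\cX$, so it gives the claim.

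(b) Let $\vartheta_j=x_j/\|x_j\|_2$. Since $L\ge\log^2p$ is large,
\[
1-A_{\vartheta_j}(x_j)\le p\exp\bigl(5\sqrt{\log p}-\sqrt L\bigr)\le\exp\bigl(5L^{1/4}-\eta\sqrt L\bigr)\le1/4 .
\]
Let $\mathbf A$ have columns $A_{\vartheta_j}$. In the operator norm on $\ell_1$, $\|\mathbf A-I_p\|\le1/2$, so $\|\mathbf A^{-1}\|\le2$.

Fix a unit vector $v$. With probability at least $1-\delta/2$ we have $\rho\le C$. Lemma~\ref{lem:chi} with $m=1$ then gives $\|A_{av}-A_0\|_1\le Ca$ for $a\in[0,1]$. Take $a=c\eps$ and $\alpha=(1-\eps)\mathbf A^{-1}(A_{av}-A_0)$, so that $\|\alpha\|_1\le2\eps$. The columns of $\mathbf A$ sum to one, hence $\sum_j\alpha_j=0$. Write $\alpha_j^\pm$ for the positive and negative parts of $\alpha_j$, and put $w=\eps-\|\alpha\|_1/2$. The measures
\[
G=(1-\eps)\delta_{av}+\sum_j\alpha_j^-\delta_{\vartheta_j}+w\delta_{\vartheta_1},\qquad
G'=(1-\eps)\delta_0+\sum_j\alpha_j^+\delta_{\vartheta_j}+w\delta_{\vartheta_1}
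\]
lie in $\cG(\infty,\eps)$ and satisfy $\pi_G=\pi_{G'}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:W1}]
For finite $K$, the proofs of \eqref{finiteU} and \eqref{cov} did not use purity. The matrix $\Sigma_G-\Sigma_{\wh G_2}$ has rank at most $2K$, so \eqref{cov} gives the trace bound.

Let $P$ be the projection onto $\wh U$, and let $Q\in\{G,\wh G_2\}$. The matrix $(I_L-P)\Sigma_Q(I_L-P)$ has rank at most $K$ and norm at most $C\tau$. Moving each atom $\theta$ of $Q$ to $P\theta+(I_L-P)\bar\theta_Q$ therefore costs at most $C\sqrt\tau$ in $W_1$. Using \eqref{cov} for the means,
\[
W_1(G,\wh G_2)\le C\sqrt\tau+W_1(P_\#G,P_\#\wh G_2).
\]
By \eqref{finiteU} and Lemma~\ref{lem:W1}, the last term is at most $CN^{-1/(4K-2)}$.

For the lower bound, let $G,G'\in\cG(K,\eps_0)$. Every coupling puts mass at least $1-2\eps_0$ on the pair of dominant atoms, so $W_1(G,G')\ge(1-2\eps_0)\|\theta(G)-\theta(G')\|_2$. Project any estimator of $G$ onto the compact set $\cG(K,\eps_0)$ in $W_1$, which at most doubles its error, and apply Theorem~\ref{thm:lower} to the dominant atom of the projection.
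\end{proof}

\section{Auxiliary lemmas}\label{app:aux}

\begin{lemma}[\citealp{Banach38}]\label{lem:banach}
For a symmetric $k$-linear form $S$ on a Euclidean space, the supremum of $|S(v_1,\ldots,v_k)|$ over unit vectors equals that of $|S(v,\ldots,v)|$. Consequently, it is at most twice the maximum of $|S(v,\ldots,v)|$ over a $1/(2k)$-net of the unit sphere.
\end{lemma}

\begin{lemma}[\citealp{Kergin80,Micchelli80}]\label{lem:kergin}
Let $\phi$ be $C^r$ near the convex hull of points $a_0,\ldots,a_r$ in a Euclidean space. The polynomial
\[
\Pi(y)=\sum_{i=0}^r\int_{\Delta^i}D^i\phi\Bigl(\sum_{j\le i}t_ja_j\Bigr)[y-a_0,\ldots,y-a_{i-1}]\,dt
\]
agrees with $\phi$ at $a_0,\ldots,a_r$. Here $dt$ is the uniform measure of mass $1/i!$ on the simplex $\Delta^i$.
\end{lemma}

\begin{lemma}[\citealp{LM19}, Theorem 2]\label{lem:mom}
Consider at least $\lfloor N/2\rfloor$ i.i.d.\ variables with mean $a$ and second moment at most $s^2$, and let $t\ge1$. Let $\wh a$ be the median of $\lceil8t\rceil$ block means, or zero if there are fewer observations than blocks. Then $|\wh a-a|\le Cs\sqrt{t/N}$ with probability at least $1-e^{-t}$, for a universal $C$.
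\end{lemma}

\begin{lemma}[\citealp{Tsy09}, Theorems 2.2 and 2.5]\label{lem:test}
In each of the following cases, every estimator of $\theta(G)$ has error at least $s$ with probability at least $1/4$, under one of the mixing measures involved.
\begin{enumerate}[label={\rm(\alph*)},itemsep=0mm]
\item There are two priors on $G$, each with a constant value of $\theta(G)$. These values are $2s$ apart, and the marginal laws of the data are within total variation $1/2$.
\item There are $G_0,\ldots,G_r$, with $r\ge2$, whose dominant atoms are $2s$-separated, and the laws $P_i$ of the data satisfy $\mathrm{KL}(P_i,P_0)\le(\log r)/100$.
\end{enumerate}
\end{lemma}

\begin{lemma}[\citealp{WY20}, Proposition 1; \citealp{DWYZ23}, Lemma 3.1]\label{lem:W1}
Let $G,G'$ be probability measures with at most $K$ atoms in the unit ball of $\RR^d$. If the first $2K-1$ moments of all their one-dimensional projections differ by at most $\kappa$, then $W_1(G,G')\le C_K\sqrt d\,\kappa^{1/(2K-1)}$.
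\end{lemma}

\end{document}
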